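# When are the shifts worth knowing? Le Cam equivalence and posterior merging in the Shape Invariant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of a periodic shape of Sobolev smoothness $s$ in white noise of level $\sigma$. Each copy is translated by a random shift whose unknown density has smoothness $\nu$. We ask when revealing all the relative shifts brings no information. The Le Cam distance between the experiments with and without the relative shifts tends to zero if and only if $n\sigma^{\gamma_2}\to0$, where
$$\gamma_2=\min\{2s-2,\ (8s-6)/5,\ 2\nu,\ (8\nu+4)/5\}.$$
The two posterior distributions merge in total variation, uniformly over priors, if and only if $n\sigma^{\gamma_1}\to0$, where
$$\gamma_1=\min\{2s-2,\ (4s-4)/3,\ 2\nu,\ (4\nu+2)/3\}.$$
Beyond its threshold, each discrepancy tends to one. For uniform shifts, this determines exactly when $n$ curves with noise $\sigma$ are worth one curve with noise $\sigma/\sqrt n$.

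## 1. Introduction

The Shape Invariant Model (SIM) describes noisy curves that share a common pattern up to random translations. It is the simplest model of curve registration. Under the name of multi-reference alignment, it is also a prototype for cryo-electron microscopy.

Two asymptotic regimes have been studied, with very different outcomes. When the noise level $\sigma$ is fixed and the number $n$ of curves grows, the shifts cannot be recovered. Bigot and Gadat [4] obtain deconvolution rates for the shape when the law of the shifts is known, and Bontemps and Gadat [6] obtain logarithmic rates when it is unknown. See [1, 3] for related results in multi-reference alignment.

When $\sigma$ is small, the curves can be aligned, and some rates are the same as if the shifts were known. Reading $\sigma^{-2}$ as the number of design points per curve, Bigot and Gendre [5] prove this for the shape when $s\ge2$ and $n\lesssim\sigma^{-\min(1/3,1/s)}$. Castillo and Loubes [8] prove it for a shift density of Hölder smoothness $\nu>1$ when $n\lesssim\sigma^{-(4\nu+2)/(\nu+2)}$, up to logarithms. Both works use discrete designs and shifts confined to an arc. Dou, Fan and Zhou [9] establish such a low-noise regime for band-limited shapes whose coefficients have a prescribed order of magnitude.

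Each of these results concerns the order of one particular risk. Bontemps and Gadat [6] remark that no Le Cam equivalence visibly links the two regimes. We turn this remark into a question: *for which $(n,\sigma)$ does the ignorance of the shifts cost nothing at all?* One may require that nothing be lost in any bounded decision problem, as in the theory of asymptotic equivalence [7, 11, 13]. In the Bayesian spirit of [6], one may instead require that learning the shifts leave the posterior unchanged. We give a necessary and sufficient condition in each case, and the two conditions differ. To our knowledge, no condition of either kind was known for the SIM.

The difference has a finite-dimensional precedent. Axelrod et al. [2] show that a sample in dimension $d$ can be enlarged by a fraction of order $d^{-1/2}$ without being detected, even when its law cannot be learned. It is also related to Le Cam's distinction between deficiency and insufficiency [10]. The other ideas that we borrow are credited where they are used.

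Section 2 describes the model and states the results. Section 3 proves that the conditions are sufficient, and Section 4 proves the lower bounds. Section 5 lists some open points. Technical proofs are gathered in the appendices.

## 2. Model, notations and main results

### 2.1. Statistical settings

**Shape Invariant Model.** The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the normalized Lebesgue measure. We observe
$$dY_j(x)=f(x-\tau_j)\,dx+\sigma\,dW_j(x),\qquad j=1,\dots,n,$$
where the $W_j$ are independent complex white noises and the $\tau_j$ are i.i.d. with density $g$, independent of the noise. Throughout, $n\to\infty$ and $\sigma=\sigma_n\in(0,1]$ is an arbitrary known sequence. We put
$$\varepsilon=\sigma/\sqrt n .$$

**Fourier analysis.** Let $\theta=(\theta_k)_{k\in\mathbb Z}$ and $(c_k(g))_{k\in\mathbb Z}$ be the Fourier coefficients of $f$ and $g$. Write $(\theta\bullet t)_k=\theta_ke^{-ikt}$. Since the noise is rotation invariant, the model reads
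$$Y_j=(\theta+\sigma\xi_j)\bullet\tau_j .$$
The $\xi_{j,k}$ are i.i.d. $\mathcal N_{\mathbb C}(0,1)$ and independent of the shifts. Their real and imaginary parts have variance $1/2$.

**Parameter set.** Let $\|f\|_{H^r}^2=\sum_k(1\vee|k|)^{2r}|\theta_k|^2$, and let $\|\cdot\|$ be the $L^2$ or $\ell^2$ norm. Fix $s,\nu>0$, $0<a<A$ and $0<b<1$. The parameter $(f,g)$ ranges over $\mathcal F_s\times\mathcal G_\nu$, where
$$\mathcal F_s=\{f:\ \theta_1\in[a,\infty),\ \|f\|_{H^s}\le A\},\qquad \mathcal G_\nu=\{g\text{ density}:\ g\ge b,\ \|g-1\|_{H^\nu}\le A\}.$$
The condition on $\theta_1$ is a uniform version of the identifiability condition of [6]. We also allow $\nu=\infty$, which stands for uniform shifts: $\mathcal G_\infty=\{1\}$. Constants hidden in $\lesssim$ depend only on $s,\nu,a,A,b$.

**The two experiments.** In $\mathcal E_{n,\sigma}$ we observe $Y=(Y_1,\dots,Y_n)$. In the *registered experiment* $\mathcal R_{n,\sigma}$ we also observe the relative shifts $(\tau_j-\tau_1)_{j\le n}$. Only differences are revealed, because the origin of time is merely a convention fixed by $\theta_1>0$.

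### 2.2. Notations on the comparison of experiments

We write $d_{TV}$ and $d_H$ for the total variation and Hellinger distances, and $\mathcal L(\cdot)$ for a law. The notation $P\approx P'$ means that $d_{TV}(P,P')\to0$ uniformly in the parameter.

The deficiency of $\mathcal E=(P_\vartheta)$ with respect to $\mathcal E'=(P'_\vartheta)$ is $\delta(\mathcal E,\mathcal E')=\inf_Q\sup_\vartheta d_{TV}(QP_\vartheta,P'_\vartheta)$, where $Q$ runs over Markov kernels. Since $\mathcal R_{n,\sigma}$ contains $\mathcal E_{n,\sigma}$, their Le Cam distance is
$$\Delta_n=\delta(\mathcal E_{n,\sigma},\mathcal R_{n,\sigma}).$$
For a prior $\Pi$, let $\Pi_S$ be the posterior given a statistic or $\sigma$-field $S$, and let $\Pi_{\mathcal R}$ be the posterior in the registered experiment. Define
$$\beta_n=\sup_\Pi\ \mathbb E\,d_{TV}(\Pi_Y,\Pi_{\mathcal R}).$$
The supremum is over all priors on $\mathcal F_s\times\mathcal G_\nu$, and the parameter is drawn from $\Pi$.

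On a real Hilbert space, $\mathcal N_u$ is the law of $u$ plus a standard white noise. Recall that $d_{TV}(\mathcal N_u,\mathcal N_v)\le\|u-v\|$. We will use the following special case of Nussbaum's theorem.

**Theorem 2.1** (Nussbaum [13]). *Consider the densities $\mathsf p$ on $\mathbb T$ with a fixed positive lower bound and a fixed Lipschitz bound. The Le Cam distance between the experiments $(\mathsf p^{\otimes n})$ and $(\mathcal N_{2\sqrt{n\mathsf p}})$, the latter on $L^2(\mathbb T)$, tends to zero.*

### 2.3. Main results

For $q\in\{1,2\}$, set
$$\phi_q(r)=\begin{cases}2r&\text{if } r\le q,\\[2pt] \dfrac{2q(2r+1)}{2q+1}&\text{if } r>q,\end{cases}\qquad\qquad \gamma_q=\min\{\phi_q(s)-2,\ \phi_q(\nu)\},$$
with $\phi_q(\infty)=\infty$. These are the exponents of the abstract.

**Theorem 2.2** (Le Cam equivalence). *$\Delta_n\to0$ if and only if $n\sigma^{\gamma_2}\to0$. If $n\sigma^{\gamma_2}\to\infty$, then $\Delta_n\to1$.*

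**Theorem 2.3** (Posterior merging). *$\beta_n\to0$ if and only if $n\sigma^{\gamma_1}\to0$. If $n\sigma^{\gamma_1}\to\infty$, then $\beta_n\to1$.*

**Corollary 2.4.** *For uniform shifts, $\mathcal E_{n,\sigma}$ and $\mathcal E_{1,\sigma/\sqrt n}$ are asymptotically equivalent over $\mathcal F_s$ if and only if*
$$n\,\sigma^{\min\{2s-2,\ (8s-6)/5\}}\longrightarrow0 .$$

We make three comments.

- If $s\le1$, then $\gamma_2\le0$. Hence $\Delta_n\to1$ however fast the noise vanishes.
- If $s>1$ and $\nu>1$, then $\gamma_1<\gamma_2$. In the range $\sigma^{-\gamma_1}\ll n\ll\sigma^{-\gamma_2}$, the shifts are useless for every bounded decision problem. Yet for some sequence of priors, learning them makes the posterior asymptotically singular with respect to the previous one.
- Rates of estimation do not detect these thresholds. Take $s=3$ and uniform shifts. Posteriors merge for $n\ll\sigma^{-8/3}$, and the experiments are equivalent for $n\ll\sigma^{-18/5}$. The usual $L^2$ rate for $f$ is still attained for $n\ll\sigma^{-5}$ (Remark 3.4).

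Here is a heuristic reading of the exponents. Alignment errors of size $\sigma$ destroy a fraction $\eta\asymp1\wedge p^2\sigma^2$ of the information at frequency $p$. Suppose that the parameter set leaves room for $d$ detectable coefficients near that frequency. The Le Cam distance is then governed by $d\eta^2$, and the displacement of the posterior by $d\eta$. The worst frequency is $1/\sigma$ for rough classes and the usual minimax cut-off for smooth ones, which produces the elbows.

## 3. Proof of the upper bounds

In this section we assume that $n\sigma^{\gamma_q}\to0$ for $q=1$ or $q=2$. This forces $s>1$ and $\sigma\to0$. Put $K_f=\lceil\varepsilon^{-2/(2s+1)}\rceil$ and $K_g=\lceil n^{1/(2\nu+1)}\rceil$. The assumption gives
$$n\sigma^{2s-2}\to0,\qquad n\sigma^{2\nu}\to0,\qquad K_f^{2q+1}\sigma^{2q}\to0\ \text{ if }s>q,\qquad K_g^{2q+1}\sigma^{2q}\to0\ \text{ if }\nu>q. \tag{3.1}$$
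When $\nu=\infty$, every error term that involves $g$ is zero and the corresponding steps are omitted.

### 3.1. Two ways of aligning the curves

**With the relative shifts.** This paragraph does not use (3.1). Put $\zeta=n^{-1/2}\sum_j\xi_j$ and write
$$\theta_1+\varepsilon\zeta_1=\rho e^{-iV},\qquad \tau_j^*=\tau_j+V .$$
Angles are represented in $[-\pi,\pi)$. Since $\rho e^{-i\tau_j^*}=n^{-1}\sum_lY_{l,1}e^{i(\tau_l-\tau_j)}$, the registered experiment amounts to observing $(Y,\tau^*)$. We have
$$Y_j\bullet(-\tau_j^*)=(\theta+\varepsilon\zeta)\bullet(-V)+\sigma(\xi_j-n^{-1/2}\zeta)\bullet(-V). \tag{3.2}$$
The first term is the average of the aligned curves. Its first coordinate is $\rho$, and we call its other coordinates $X=(X_k)_{k\ne1}$.

By rotation invariance, the residuals in (3.2) have a fixed law and are independent of $(\zeta,\tau)$. Thus $(\rho,X,\tau^*)$ is sufficient in $\mathcal R_{n,\sigma}$, and $(\rho,V,X,\tau^*)$ is sufficient when $(Y,\tau)$ is observed. Moreover,
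$$\mathcal L(X,\tau^*\mid\rho,V)=\bigotimes_{k\ne1}\mathcal N_{\mathbb C}(\theta_ke^{ikV},\varepsilon^2)\ \otimes\ g(\cdot-V)^{\otimes n}. \tag{3.3}$$

If $g=1$, then $(\rho,X)$ alone is sufficient, and its law depends on $(n,\sigma)$ only through $\varepsilon$. So $\mathcal R_{n,\sigma}$ is exactly equivalent to $\mathcal R_{1,\varepsilon}=\mathcal E_{1,\varepsilon}$, and Corollary 2.4 follows from Theorem 2.2.

**With the first harmonic.** Write $\theta_1+\sigma\xi_{j,1}=R_je^{-iU_j}$ and $\hat\tau_j=\tau_j+U_j$. Then $Y_{j,1}=R_je^{-i\hat\tau_j}$, so $D=(R_j,\hat\tau_j)_{j\le n}$ is observed in $\mathcal E_{n,\sigma}$. For $k\ne1$, let $Z_{j,k}=Y_{j,k}e^{ik\hat\tau_j}$. Since the alignment uses only the first coordinate,
$$\text{given }(D,U),\text{ the }Z_{j,k}\text{ are independent with laws }\mathcal N_{\mathbb C}(\theta_ke^{ikU_j},\sigma^2). \tag{3.4}$$
Bars denote averages over $j$, and $\bar Z=(\bar Z_k)_{k\neq 1}$.

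**Lemma 3.1.** *Let $t\in[a,A]$, $\sigma\le1$, $\xi\sim\mathcal N_{\mathbb C}(0,1)$ and $t+\sigma\xi=Re^{-iU}$. Then*
$$|U|\lesssim\sigma|\xi|,\qquad |U+\sigma\,\mathrm{Im}\,\xi/t|+|R-t-\sigma\,\mathrm{Re}\,\xi|\lesssim\sigma^2|\xi|^2 .$$
*The functions $m_k(t)=\mathbb Ee^{ikU}$ and $\mu(t)=\mathbb ER$ are real and satisfy*
$$0\le1-m_k(t)\lesssim1\wedge k^2\sigma^2,\qquad |m_k(t)-m_k(\tilde t)|\lesssim|k|\sigma|t-\tilde t|,\qquad|\mu(t)-t|\lesssim\sigma^2,\qquad\mu'=m_1 .$$

When the argument is omitted, it is $\theta_1$. The density $g_\sigma$ of $\hat\tau_j$ has Fourier coefficients $m_kc_k(g)$, and $g_\sigma\ge b$.

### 3.2. Gaussian approximations

For $u=(u_k)_{k\ne1}$, let $\Gamma(u)$ be the law of $(u_k+ik\theta_kV^\circ+\varepsilon\zeta_k)_{k\ne1}$, where $V^\circ\sim\mathcal N(0,\varepsilon^2/(2\theta_1^2))$ is independent of $\zeta$. We write $m\theta=(m_k\theta_k)_{k\ne1}$. The next result, proved in Appendix B, says that the curves yield a registered experiment for a slightly blurred parameter.

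**Proposition 3.2.** *There is a deterministic sequence $\kappa\to0$ such that, with $G\sim\mathcal N(0,1)$ independent of the data:*

*(a)* $\mathcal L(\rho,X,\tau^*)\approx\mathcal N(\theta_1,\varepsilon^2/2)\otimes\Gamma(\theta)\otimes g^{\otimes n}$;

*(b)* $\mathcal L(D,\tau^*,\bar Z)\approx\mathcal L(D,\tau^*)\otimes\Gamma(m\theta)$;

*(c)* $\mathcal L(\bar R+\kappa\varepsilon G,\bar Z,\hat\tau)\approx\mathcal N(\mu,\varepsilon^2/2)\otimes\Gamma(m\theta)\otimes g_\sigma^{\otimes n}$.

### 3.3. Removing the blur: sufficiency in Theorem 2.2

The blur can be much larger than the noise, and it depends nonlinearly on the parameter. We correct it with the same observation on which it acts. This is what gives the second-order condition $d\eta^2\to0$.

**Lemma 3.3.** *Let $(u_\vartheta)$ and $(w_\vartheta)$ be families in a separable real Hilbert space, and let $P$ be an orthogonal projection of rank $d$. Suppose that $0<L\le1/4$, $\omega>0$, and for all $\vartheta,\tilde\vartheta$,*
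$$\|w_\vartheta-Pw_\vartheta\|\le\omega,\qquad\|P(w_\vartheta-w_{\tilde\vartheta})\|\le L\|P(u_\vartheta-u_{\tilde\vartheta})\|+\omega .$$
*Then there is a kernel $Q$ such that, for every $\vartheta$ and every vector $z$,*
$$d_{TV}\big(Q\mathcal N_{u_\vartheta+z},\ \mathcal N_{u_\vartheta+w_\vartheta+z}\big)\le2L\sqrt d+5\omega+2L\|z\| .$$

Take $q=2$. By sufficiency, it is enough to transform the right-hand side of Proposition 3.2(c) into that of (a).

**The shape.** In $\mathbb R\oplus\ell^2_{\mathbb C}(\mathbb Z\setminus\{1\})$, set
$$u=\frac{\sqrt2}\varepsilon\,(\mu,\ m\theta),\qquad w=\frac{\sqrt2}\varepsilon\,\theta-u,\qquad z=\frac{\sqrt2}\varepsilon\,\big(0,(ik\theta_kV^\circ)_{k\ne1}\big).$$
Conditionally on $V^\circ$, we must pass from $\mathcal N_{u+z}$ to $\mathcal N_{u+w+z}$. Note that $\mathbb E\|z\|\lesssim1$.

If $s\le2$, Lemma 3.1 gives $\|w\|^2\lesssim\sigma^{2s}/\varepsilon^2\to0$, and no correction is needed.

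If $s>2$, let $P$ project on the frequencies $|k|\le K=K_f$. Then
$$\|w-Pw\|\lesssim\sigma^2K^{2-s}/\varepsilon\le\sigma^2K^{5/2}.$$
Since $K\sigma\to0$, we have $m_k\ge1/2$ on $[a,A]$ for $|k|\le K$ and $n$ large. Mark the quantities attached to a second shape with a tilde. From $\mu'=m_1$ we get
$$|\theta_1-\tilde\theta_1|\lesssim\varepsilon|u_1-\tilde u_1|,\qquad|w_1-\tilde w_1|\lesssim\sigma^2|u_1-\tilde u_1| .$$
For the other $|k|\le K$ we have $w_k=(1/m_k-1)u_k$, so
$$|w_k-\tilde w_k|\lesssim K^2\sigma^2|u_k-\tilde u_k|+\sigma|k\tilde\theta_k|\,|u_1-\tilde u_1| .$$
Lemma 3.3 applies with $d\asymp K$, $L\asymp K^2\sigma^2+\sigma$ and $\omega\asymp\sigma^2K^{5/2}$. After averaging over $V^\circ$, the error is $\lesssim\sigma^2K^{5/2}+\sigma\sqrt K$, which tends to zero by (3.1).

**The density.** We now hold $\mathcal N(\theta_1,\varepsilon^2/2)\otimes\Gamma(\theta)\otimes g_\sigma^{\otimes n}$. If $\nu\le2$, then
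$$n\,d_H^2(g,g_\sigma)\lesssim n\|g-g_\sigma\|^2\lesssim n\sigma^{2\nu}\to0,$$
and we are done.

Let $\nu>2$. The densities $g$ and $g_\sigma$ are uniformly Lipschitz and bounded below. By Theorem 2.1, used once in each direction, it is enough to pass from $\mathcal N_u$ to $\mathcal N_{u+w}$ in $\mathbb R\oplus L^2(\mathbb T)$, where now
$$u=\big(\sqrt2\,\theta_1/\varepsilon,\ 2\sqrt{ng_\sigma}\big),\qquad w=\big(0,\ 2\sqrt n\,FB\big),\qquad F=g-g_\sigma,\qquad B=\frac1{\sqrt g+\sqrt{g_\sigma}} .$$
Let $P$ keep the real coordinate and the frequencies $|k|\le K=K_g$.

We use two standard facts about $H^\nu$ for $\nu>2$ [16]. Composition with a smooth function preserves its bounded sets, and multiplication is continuous from $H^\nu\times H^{\nu-2}$ to $H^{\nu-2}$. Hence $\sqrt{g_\sigma}$ and $B$ are bounded in $H^\nu$. As $\|F\|_{H^{\nu-2}}\lesssim\sigma^2$, we obtain
$$\|w-Pw\|\lesssim\sqrt n\,\sigma^2K^{2-\nu}\le\sigma^2K^{5/2}.$$

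For a second parameter, put
$$\Theta=\|P(\sqrt{g_\sigma}-\sqrt{\tilde g_\sigma})\|+K^{-\nu}+\sigma|\theta_1-\tilde\theta_1| .$$
Then $\|g_\sigma-\tilde g_\sigma\|\lesssim\Theta$. For $|k|\le K$ we have $m_k\ge1/2$ and
$$m_kc_k(g-\tilde g)=c_k(g_\sigma-\tilde g_\sigma)-(m_k-\tilde m_k)c_k(\tilde g),$$
so $\|g-\tilde g\|\lesssim\Theta$ as well.

Any $v$ in a bounded set of $H^\nu$ satisfies $\|v\|_\infty\lesssim\|v\|_{H^2}\lesssim K^2\|v\|+K^{2-\nu}$. Applying this to both differences gives
$$\|B-\tilde B\|_\infty\lesssim K^2\Theta,\qquad\|F-\tilde F\|\lesssim\sigma^2K^2\Theta+\sigma|\theta_1-\tilde\theta_1| .$$
Finally, $FB-\tilde F\tilde B=(F-\tilde F)B+\tilde F(B-\tilde B)$ and $\sqrt n\,\sigma=\sigma^2/\varepsilon$. Therefore
$$\|w-\tilde w\|\lesssim K^2\sigma^2\|P(u-\tilde u)\|+\sigma^2K^{5/2}.$$
Lemma 3.3 gives an error $\lesssim\sigma^2K^{5/2}\to0$. This proves $\Delta_n\to0$. ∎

### 3.4. Imputing the shifts: sufficiency in Theorem 2.3

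Take $q=1$. We show that the conditional law of $(\tau^*,X)$ given $(D,\bar Z)$ is close to a kernel that does not depend on the parameter.

Let $\hat\theta_1$ be $(\overline{R^2}-\sigma^2)_+^{1/2}$, truncated to $[a,A]$. Since $R_j^2$ has mean $\theta_1^2+\sigma^2$ and variance $\lesssim\sigma^2$, we have $\mathbb E(\hat\theta_1-\theta_1)^2\lesssim\varepsilon^2$. The same holds if only half of the sample is used.

**Point 1: imputing $U$ from $D$.** For $c\in[a,A]$ and a density $\tilde g$ with $b\le\tilde g\lesssim1$, define
$$Q_{c,\tilde g}(du\mid r,t)\propto\exp(2cr\cos u/\sigma^2)\,\tilde g(t-u)\,du .$$
Given $D$, the $U_j$ are independent with laws $Q_{\theta_1,g}(\cdot\mid R_j,\hat\tau_j)$.

With $\lambda=2cr/\sigma^2$, the Fisher information of this family with respect to $c$ is
$$c^{-2}\,\mathrm{Var}\big(\lambda(1-\cos u)\big)\lesssim\frac{\int\lambda^2(1-\cos u)^2e^{-\lambda(1-\cos u)}du}{\int e^{-\lambda(1-\cos u)}du}\lesssim1 ,$$
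because $1-\cos u\asymp u^2$ on $[-\pi,\pi]$. Hence, for all $(r,t)$,
$$d_H(Q_{c,\tilde g},Q_{\theta_1,\tilde g})\lesssim|c-\theta_1| . \tag{3.5}$$

Next, let $\pi(r,u)$ be the density of $(R_j,U_j)$ and put $v=\sqrt{g/\tilde g}$. In a Hilbert space,
$$\|y\|\,\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le2\|y-z\| .$$
For fixed $(r,t)$, apply this to $y(u)=\sqrt{\pi(r,u)\tilde g(t-u)}\,v(t-u)$ and $z(u)=\sqrt{\pi(r,u)\tilde g(t-u)}\,v(t)$. Here $\|y\|^2$ is the density of $(R_j,\hat\tau_j)$. Squaring and integrating in $(r,t)$ gives
$$\mathbb E\,d_H^2(Q_{\theta_1,g},Q_{\theta_1,\tilde g})\lesssim\mathbb E\|v(\cdot-U_j)-v\|^2 . \tag{3.6}$$

If $\nu\le1$, we take $\tilde g=\hat g=1$, and (3.6) is $\lesssim\sigma^{2\nu}$.

If $\nu>1$ and $\tilde g\in\mathcal G_\nu$, then (3.6) is $\lesssim\sigma^2\|v'\|^2\lesssim\sigma^2\|g-\tilde g\|_{H^1}^2$. Estimate $c_k(g)$ by the empirical mean of the $e^{-ik\hat\tau_j}$ divided by $m_k(\hat\theta_1)$ for $|k|\le K_g$, and by zero otherwise. By Lemma 3.1, each estimated coefficient has mean squared error $\lesssim1/n$. Let $\hat g$ be the $H^1$ projection of this estimator on the closed convex set $\mathcal G_\nu$. Then
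$$\mathbb E\|\hat g-g\|^2_{H^1}\lesssim K_g^3/n+K_g^{2-2\nu}\lesssim K_g^3/n .$$

Split the sample into two halves. Draw each $U_j$ independently from $Q_{\hat\theta_1,\hat g}(\cdot\mid R_j,\hat\tau_j)$, with the estimators computed on the half that does not contain $j$. Squared Hellinger distances are subadditive on products. By (3.5) and (3.6), the expected squared distance to $\mathcal L(U\mid D)$ is $\lesssim\sigma^2+n\sigma^{2\nu}$ if $\nu\le1$, and $\lesssim\sigma^2K_g^3$ if $\nu>1$. Both tend to zero.

Since $\rho e^{-iV}=n^{-1}\sum_jR_je^{-iU_j}$ and $\tau_j^*=\hat\tau_j-U_j+V$, the vector $\tau^*$ is a function of $(D,U)$. We have thus built a kernel $Q_1$ with $\mathcal L(D,\tau^*)\approx\mathcal L(D)\otimes Q_1$. By Proposition 3.2(b),
$$\mathcal L(D,\bar Z,\tau^*)\approx\mathcal L(D,\bar Z)\otimes Q_1(d\tau^*\mid D). \tag{3.7}$$

**Point 2: imputing $X$.** We have $X_k=n^{-1}\sum_je^{-ik(U_j-V)}Z_{j,k}$. Put $z_k=n^{-1}\sum_je^{ik(U_j-V)}$, which is a function of $\hat\tau-\tau^*$. By (3.4) and Gaussian conditioning, given $(D,U,\bar Z)$ the $X_k$ are independent with laws
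$$\mathcal N_{\mathbb C}\big(z_{-k}\bar Z_k+(1-|z_k|^2)\theta_ke^{ikV},\ \varepsilon^2(1-|z_k|^2)\big).$$
For $k\ne1$, let $\hat\theta_k=\mathbf 1_{|k|\le K_f}\bar Z_k/m_k(\hat\theta_1)$. Replacing $\theta_ke^{ikV}$ by $\hat\theta_k$ in the last display defines a kernel $Q_2(dX\mid D,\bar Z,\tau^*)$.

The number $1-|z_k|^2$ is the empirical variance of the $e^{ikU_j}$, so it is at most $k^2n^{-1}\sum_jU_j^2$. The Kullback–Leibler divergence caused by the replacement is therefore
$$\varepsilon^{-2}\sum_{k\ne1}(1-|z_k|^2)|\hat\theta_k-\theta_ke^{ikV}|^2\le\Big(\frac1{n\sigma^2}\sum_jU_j^2\Big)\cdot n\sum_{k\ne1}k^2|\hat\theta_k-\theta_ke^{ikV}|^2 .$$

The first factor has bounded expectation. For the second, note that $|k\theta_k|\le A$. So $\bar Z_k$ has mean $m_k\theta_k$ and variance $\lesssim\varepsilon^2$, and Lemma 3.1 yields
$$\mathbb E|\hat\theta_k-\theta_k|^2+\mathbb E|\theta_k-\theta_ke^{ikV}|^2\lesssim\varepsilon^2\qquad(|k|\le K_f). \tag{3.8}$$
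The second factor thus has expectation $\lesssim n(K_f^3\varepsilon^2+K_f^{2-2s})\lesssim K_f^3\sigma^2\to0$. Hence the divergence tends to zero in probability, uniformly in the parameter. With Pinsker's inequality and (3.7),
$$\mathcal L(D,\bar Z,\tau^*,X)\approx\mathcal L(D,\bar Z)\otimes Q_1\otimes Q_2 .$$

**Point 3: conclusion.** The statistic $(D,\bar Z,\tau^*,X)$ determines $(\rho,X,\tau^*)$, so it is sufficient in $\mathcal R_{n,\sigma}$. Lemma A.1(i) gives $\mathbb E\,d_{TV}(\Pi_{D,\bar Z},\Pi_{\mathcal R})\to0$ uniformly in $\Pi$. Since $(D,\bar Z)$ is a function of $Y$, Lemma A.1(ii) gives $\beta_n\to0$. ∎

**Remark 3.4.** The bound (3.8) uses only $s\ge1$ and $K_f\sigma\to0$, that is, $n\sigma^{2s-1}\to0$. In this larger range, $\mathbb E\|\hat\theta-\theta\|^2\lesssim\varepsilon^{4s/(2s+1)}$, which is the rate for known shifts.

## 4. Lower bounds

Fix $q\in\{1,2\}$. Since $\sigma\le1$, the quantity $n\sigma^{\gamma_q}$ is the larger of the two values of
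$$\Lambda=n_*\sigma^{\phi_q(r)}$$
obtained for $(r,n_*)=(s,\varepsilon^{-2})$, the *shape case*, and for $(r,n_*)=(\nu,n)$, the *density case*. The second case is absent when $\nu=\infty$.

By passing to subsequences, we may fix one case and assume that $\Lambda$ is bounded away from zero. We must show that $\Delta_n$ (if $q=2$) or $\beta_n$ (if $q=1$) has a positive lower limit, and that it tends to one when $\Lambda\to\infty$.

### 4.1. Nets of hypotheses

Fix an integer $M\ge1$ and $\alpha\in(0,1]$. Set
$$(d,\ell)=\begin{cases}(M,\ \lceil1/\sigma\rceil)&\text{if }r\le q,\\ (M\lceil\sigma^{-2q/(2q+1)}\rceil,\ 1)&\text{if }r>q,\end{cases}\qquad p=2\ell d,\qquad h=\sigma\wedge\frac1p,\qquad\eta=(ph)^2 .$$
We use the $d$ frequencies $\mathcal K=\{\ell(d+1),\ell(d+2),\dots,2\ell d\}$. For $k\in\mathcal K$ we have $ph/2<kh\le ph\le1$, so
$$\eta/8\le\sin^2(kh)\le\eta .$$

**Lemma 4.1.** *There is a constant $C_M$ such that $dp^{2r}\le C_Mn_*/\Lambda$ and $M\le d\eta^q\le C_M$. Moreover, $(d\eta)^2/n\to0$ and $dp^2\varepsilon^2\to0$. In the density case, $d^{2q}/n\to0$.*

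*Proof.* The first two claims follow by substitution, using $\eta=1\wedge p^2\sigma^2$.

If $r\le q$ or $q=1$, then $d\eta$ is bounded. If $q=2<r$, then $\Lambda\le n\sigma^2$, so $(d\eta)^2\le C_Md=O(\sigma^{-4/5})=O(n^{2/5})$.

In all cases $p\sigma$ is bounded, so $dp^2\varepsilon^2=O(d\eta/n)\to0$. In the density case, either $d=M$, or $d^{2q+1}\le d^{2r+1}=O(n)$. ∎

The hypotheses are indexed by $x\in\{-\alpha,\alpha\}^{\mathcal K}$, which receives the uniform prior. We always take $\theta_1=a$.

- In the shape case, $g=1$ and $\theta_k=\varepsilon x_k/\sqrt2$ for $k\in\mathcal K$. The remaining coefficients are zero.
- In the density case, $f(t)=ae^{it}$ and $g(t)=1+\sqrt{2/n}\sum_{k\in\mathcal K}x_k\cos kt$. Note that $\|g-1\|_\infty\le\sqrt2\,d/\sqrt n\to0$.

The perturbation has squared $H^r$ norm at most $\alpha^2C_M/\Lambda$. For large $n$, the net therefore lies in the parameter set if $\alpha$ is small enough given $M$. If $\Lambda\to\infty$, every pair $(M,\alpha)$ is admissible.

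On this net, replacing $V$ by $0$ in (3.3) costs $\lesssim dp^2V^2$ in squared Hellinger distance. Since $\mathbb EV^2\lesssim\varepsilon^2$, Lemma 4.1 gives
$$\mathcal L(\rho,V,X,\tau^*)\approx\mathcal L(\rho,V)\otimes\bigotimes_{k\ne1}\mathcal N_{\mathbb C}(\theta_k,\varepsilon^2)\otimes g^{\otimes n}. \tag{4.1}$$
The law of $(\rho,V)$ does not depend on $x$.

### 4.2. Hiding one sign per curve

We now give the statistician almost all of each shift, by extracting a Bernoulli part from $U_j$. This device is classical in local limit theory [12].

The Lebesgue density of $(R_j,U_j)$ at $(y,u)$ is $y(\pi\sigma^2)^{-1}\exp(-|ye^{-iu}-a|^2/\sigma^2)$. On $[a,a+\sigma]\times[-2\sigma,2\sigma]$ it is at least $c_0/(2\sigma^2)$, where
$$c_0=\frac{2a}\pi e^{-(1+2a)^2}\in(0,1).$$
The law of $(R_j,U_j)$ is thus a mixture with a component of weight $c_0$ of the following form: draw a uniform point of $[a,a+\sigma]\times[-\sigma,\sigma]$, and add $\pm h$ to its second coordinate with a fair sign. We may therefore write
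$$U_j=U_j^0+B_j\varsigma_jh .$$
Here $B_j$ is Bernoulli$(c_0)$, and $\varsigma_j$ is a fair sign independent of $(R_j,U_j^0,B_j)$. These variables are i.i.d. over $j$, have a fixed law, and are independent of the shifts and of the noise at frequencies $k\ne1$.

Let $\mathcal A$ be generated by $Y$ and $(U_j^0,B_j)_j$, and let $\mathcal C$ be generated by $\mathcal A$ and the signs. Apart from variables with a fixed law, $\mathcal A$ consists of
$$T_j=\hat\tau_j-U_j^0=\tau_j+B_j\varsigma_jh,\qquad Y_{j,k}e^{ikT_j}=\theta_ke^{ikB_j\varsigma_jh}+\sigma\xi'_{j,k}\quad(k\in\mathcal K),$$
where $\xi'$ is an independent standard noise.

We condition on $(B_j)$ and put $N=\sum_jB_j$. With probability tending to one, $c_0n/2\le N\le(1+c_0)n/2$, and we work on this event. With $c_1=c_0/16$,
$$\eta_k:=\frac Nn\sin^2(kh)\in[c_1\eta,\ \eta]. \tag{4.2}$$

**Shape case.** The $T_j$ are uniform and independent of the other variables. Multiply the $Y_{j,k}e^{ikT_j}$ by $\sqrt2/\sigma$. Their real parts do not involve the signs, and they reduce by sufficiency to independent observations
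$$\mathcal N\big(\sqrt{1-\eta_k}\,x_k,\ 1\big),\qquad k\in\mathcal K . \tag{4.3}$$
Given the signs, their imaginary parts form independent vectors $J_j\sim\mathcal N_{B_j\varsigma_jv(x)}$ in $\mathbb R^{\mathcal K}$, where $v_k(x)=x_k\sin(kh)/\sqrt n$.

We have $\|v\|^2\le d\eta/n$ and
$$1+\chi^2\big(\tfrac12\mathcal N_v+\tfrac12\mathcal N_{-v},\ \mathcal N_0\big)=\cosh\|v\|^2\le e^{\|v\|^4/2}.$$
Since $(d\eta)^2/n\to0$, it follows that
$$\mathcal L(J_1,\dots,J_n)\approx\mathcal N_0^{\otimes n}. \tag{4.4}$$

**Density case.** Only the $T_j$ are informative. They form a sample of size $n-N$ from $g$ and a sample of size $N$ from
$$\tfrac12\big(g(t-h)+g(t+h)\big)=1+\sqrt{2/n}\sum_{k\in\mathcal K}x_k\cos(kh)\cos kt .$$

### 4.3. Necessity in Theorem 2.2

Take $q=2$, and restrict all experiments to the net. Let $\mathcal S_\lambda$ be the experiment $(\mathcal N_{\lambda x})_x$ on $\mathbb R^{\mathcal K}$, and fix $\lambda=\sqrt{1-c_1\eta}$.

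**Point 1: reduction to Gaussian shifts.** We claim that
$$\delta(\mathcal R_{n,\sigma},\mathcal S_1)\to0,\qquad\delta(\mathcal S_\lambda,\mathcal E_{n,\sigma})\to0 . \tag{4.5}$$
By (4.2), the observations (4.3) can be simulated from $\mathcal S_\lambda$. In the shape case, the claim thus follows from (4.1), (4.3) and (4.4).

In the density case, consider a sample of size $n'$, with $n'\le n$ and $n'\to\infty$, from a density $1+\sqrt{2/n}\sum_{k\in\mathcal K}y_k\cos kt$ with $|y_k|\le1$. Multiplying the observations by $\ell$ modulo $2\pi$ is a sufficient reduction. The new density $\mathsf p$ has Lipschitz constant $\lesssim d^2/\sqrt n\to0$, so Theorem 2.1 applies. Furthermore,
$$\sqrt{n'}\,\|2\sqrt{\mathsf p}-2-(\mathsf p-1)\|\lesssim\sqrt n\,\|\mathsf p-1\|_\infty\|\mathsf p-1\|\lesssim d^{3/2}/\sqrt n\to0 .$$
The sample is therefore asymptotically equivalent to $\mathcal N_{\sqrt{n'/n}\,y}$.

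Applied to $g^{\otimes n}$ in (4.1), this gives the first half of (4.5). Applied to the two samples in $\mathcal A$, it gives an experiment equivalent to (4.3), and hence the second half.

**Point 2: counting errors.** By (4.5) and the triangle inequality, $\Delta_n\ge\delta(\mathcal S_\lambda,\mathcal S_1)-o(1)$. We bound this deficiency by thresholding the number of wrongly estimated coordinates, as in [2, 15].

Let $\Phi$ be the standard normal distribution function. In $\mathcal S_1$, taking signs makes a $\mathrm{Bin}(d,\Phi(-\alpha))$ number of errors. In $\mathcal S_\lambda$, the posterior is a product measure, so under the prior the number of errors of any rule stochastically dominates $\mathrm{Bin}(d,\Phi(-\lambda\alpha))$.

The deficiency is at least the largest gap between these two distribution functions. Since the likelihood ratio is monotone, this gap equals the total variation distance between the binomial laws. That distance is at least one minus their Hellinger affinity, hence at least
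$$1-\exp\big(-\tfrac d2[\Phi(-\lambda\alpha)-\Phi(-\alpha)]^2\big).$$
Now $\Phi(-\lambda\alpha)-\Phi(-\alpha)\ge\Phi'(1)\,\alpha c_1\eta/2$ and $d\eta^2\ge M$. For a constant $c_2>0$ depending only on $a$, we get
$$\liminf\Delta_n\ge1-e^{-c_2\alpha^2M}>0 .$$
If $\Lambda\to\infty$, take $\alpha=1$ and let $M\to\infty$. ∎

### 4.4. Necessity in Theorem 2.3

Take $q=1$. Given $(Y,\tau)$, the variables $(U^0,B,\varsigma)$ have a law that does not depend on $x$, so $\Pi_{\mathcal C}=\Pi_{Y,\tau}$. By (4.1) and Lemma A.1(i)–(ii),
$$\mathbb E\,d_{TV}(\Pi_{\mathcal R},\Pi_{\mathcal C})\to0 .$$

Given $\mathcal A$ and $x$, the signs are independent. Write $\psi_j(x)$ for their means, which vanish when $B_j=0$. Let $\tilde x$ be a conditionally independent copy of $x$ given $\mathcal A$. The squared affinity of two signs with means $\psi$ and $\tilde\psi$ is at most $1-(\psi-\tilde\psi)^2/4$. Since $\Pi_Y$ is $\mathcal A$-measurable, Lemma A.1(iii) gives
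$$1-\beta_n\le\Big(\mathbb E\exp\big(-\tfrac14\|\psi(x)-\psi(\tilde x)\|^2\big)\Big)^{1/4}+o(1). \tag{4.6}$$

**Point 1: the signs depend on $x$.** Put $y_k(x)=\sqrt{\eta_k}\,x_k$, so that $\|y(x)\|^2\le d\eta\le C_M$. We claim that
$$\|\psi(x)-\psi(\tilde x)\|=\|y(x)-y(\tilde x)\|+o_{\mathbb P}(1). \tag{4.7}$$

In the shape case, $\psi_j(x)=\tanh\langle v(x),J_j\rangle$ when $B_j=1$. By (4.4), the joint law of $x$ and the data is within $o(1)$ of a law under which the $J_j$ are standard Gaussian and independent of all the other variables. The two posteriors are then close in mean, so we may also take $J$ independent of $(x,\tilde x)$.

Under that law, the cubic remainders of $\tanh$ have a total expected square $\lesssim n(d\eta/n)^3\to0$. The linear terms give
$$\sum_{j:B_j=1}\langle v(x)-v(\tilde x),J_j\rangle^2=\|y(x)-y(\tilde x)\|^2\,\chi^2_N/N ,$$
where $\chi^2_N$ is a chi-square variable with $N$ degrees of freedom. This proves (4.7).

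In the density case, let $\Xi$ be the $N\times d$ matrix with entries $\sqrt{2/N}\sin(kT_j)$, for $B_j=1$ and $k\in\mathcal K$. Since $\|g-1\|_\infty\to0$, we have, uniformly in $j$ and $x$,
$$\psi_j(x)=\frac{g(T_j-h)-g(T_j+h)}{g(T_j-h)+g(T_j+h)}=(1+o(1))\,(\Xi y(x))_j .$$
Given the parameter, the $T_j$ are independent with densities uniformly close to $1$. So $\mathbb E\,\Xi^\top\Xi-\mathrm{Id}$ tends to zero in operator norm. The variances of the entries of $\Xi^\top\Xi$ sum to at most $4d^2/N\to0$. Hence $\Xi^\top\Xi-\mathrm{Id}\to0$ in operator norm, in probability, and (4.7) follows.

**Point 2: two posterior draws are far apart.** Even when $\mathcal C$ is observed, the Kullback–Leibler divergence from any hypothesis to $x=0$ is at most $\|x\|^2=\alpha^2d$. This bounds the mutual information between $x$ and $\tilde x$.

Two independent uniform points of the cube differ in at most $d/4$ coordinates with probability at most $e^{-d/8}$. Fano's inequality and $d\ge M$ then give
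$$\mathbb P\big(\|x-\tilde x\|^2\le\alpha^2d\big)\le\frac{\alpha^2d+\log2}{d/8}\le\pi_0:=8\alpha^2+\frac6M .$$
Outside this event, $\|y(x)-y(\tilde x)\|^2\ge c_1\eta\alpha^2d\ge c_1\alpha^2M$. If $\pi_0<1$, we deduce from (4.6) and (4.7) that
$$\limsup\,(1-\beta_n)^4\le\pi_0+(1-\pi_0)e^{-c_1\alpha^2M/4}<1 .$$
Taking $M=12$ and $\alpha$ small gives $\liminf\beta_n>0$. If $\Lambda\to\infty$, take $\alpha=M^{-1/4}$ and let $M\to\infty$ to obtain $\beta_n\to1$. ∎

## 5. Concluding remarks

The number of curves and the noise level can be exchanged in the SIM over a polynomial range, whose boundary has no logarithmic correction. Aligning the curves on their first harmonic already reaches this boundary. A better alignment cannot move it, since the lower bounds persist when each shift is revealed up to a single sign.

Our proofs use $\theta_1\ge a$ and $g\ge b$, and the kernels depend on $s$ and $\nu$. We have not treated shift densities that vanish. The quantity $\beta_n$ averages over the prior, and the priors that make it large depend on $n$. Merging for one fixed prior at one fixed truth is a separate question.

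When $n\sigma^{\gamma_q}$ has a finite positive limit, we show only that the discrepancy does not vanish. Past the Le Cam threshold, it is natural to expect an equivalence with a Gaussian deconvolution problem whose kernel has the Cramér–Rao variance of one shift. We have not proved this.

## Appendix A. Comparison of posterior distributions

**Lemma A.1.** *Let $\vartheta$ have prior $\Pi$, and let $S,S'$ be statistics.*

*(i) If a kernel $Q$ satisfies $d_{TV}(\mathcal L_\vartheta(S,S'),\mathcal L_\vartheta(S)\otimes Q)\le\omega$ for all $\vartheta$, then $\mathbb E\,d_{TV}(\Pi_S,\Pi_{S,S'})\le2\omega$.*

*(ii) If $\mathcal W_1\subset\mathcal W_2\subset\mathcal W_3$, then $\mathbb E\,d_{TV}(\Pi_{\mathcal W_2},\Pi_{\mathcal W_3})\le2\,\mathbb E\,d_{TV}(\Pi_{\mathcal W_1},\Pi_{\mathcal W_3})$.*

*(iii) Suppose that $\Pi$ has finite support. Let $\mathsf p_\vartheta$ be the conditional density of $S'$ given $(S,\vartheta)$, and let $\tilde\vartheta$ be a conditionally independent copy of $\vartheta$ given $S$. For every $S$-measurable random probability $\Pi'$,*
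$$1-\mathbb E\,d_{TV}(\Pi',\Pi_{S,S'})\le\big(\mathbb E\langle\sqrt{\mathsf p_\vartheta},\sqrt{\mathsf p_{\tilde\vartheta}}\rangle^2\big)^{1/4}.$$

*Proof.* (i) The left side is the distance between $\mathcal L(\vartheta,S,S')$ and $\mathcal L(\vartheta,S)\otimes\mathcal L(S'\mid S)$. Each of these is within $\omega$ of $\mathcal L(\vartheta,S)\otimes Q$.

(ii) We have $\Pi_{\mathcal W_2}-\Pi_{\mathcal W_1}=\mathbb E[\Pi_{\mathcal W_3}-\Pi_{\mathcal W_1}\mid\mathcal W_2]$. Apply Jensen's inequality and the triangle inequality.

(iii) Put $\bar{\mathsf p}=\sum_\vartheta\Pi_S(\vartheta)\mathsf p_\vartheta$ and $\Sigma=\sum_\vartheta\Pi_S(\vartheta)\sqrt{\mathsf p_\vartheta}\otimes\sqrt{\mathsf p_\vartheta}$. Bound $1-d_{TV}$ by the affinity and use Bayes' formula. The conditional expectation given $S$ is at most
$$\sum_\vartheta\sqrt{\Pi'(\vartheta)\Pi_S(\vartheta)}\,\langle\sqrt{\mathsf p_\vartheta},\sqrt{\bar{\mathsf p}}\rangle\le\langle\Sigma\sqrt{\bar{\mathsf p}},\sqrt{\bar{\mathsf p}}\rangle^{1/2}\le\|\Sigma\|_{HS}^{1/2}.$$
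The Hilbert–Schmidt norm satisfies $\|\Sigma\|_{HS}^2=\mathbb E[\langle\sqrt{\mathsf p_\vartheta},\sqrt{\mathsf p_{\tilde\vartheta}}\rangle^2\mid S]$. Jensen's inequality concludes. ∎

## Appendix B. Tools for the upper bounds

### B.1. Proof of Lemma 3.1

For $z\in\mathbb C$ we have
$$|\arg(t+z)|\le\frac{\pi|z|}t,\qquad\Big|\arg(t+z)-\frac{\mathrm{Im}\,z}t\Big|\lesssim\frac{|z|^2}{t^2},\qquad0\le|t+z|-t-\mathrm{Re}\,z\le\frac{|z|^2}{2t}.$$
The second bound is Taylor's formula when $|z|\le t/2$, and is trivial otherwise. These inequalities and the symmetry of $U$ give the bounds on $U$, $R$, $1-m_k$ and $\mu-t$.

Almost surely, $\partial_tR=\cos U$ and $|\partial_tU|=|\sin U|/R$. The first identity gives $\mu'=m_1$. On the disc $\{|z|\le a/2\}$, the density of $t+\sigma\xi$ is at most $(\pi\sigma^2)^{-1}e^{-a^2/(4\sigma^2)}\lesssim1$, so $\mathbb ER^{-3/2}\lesssim1$. By Hölder's inequality,
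$$\mathbb E|\partial_tU|\le(\mathbb E|U|^3)^{1/3}(\mathbb ER^{-3/2})^{2/3}\lesssim\sigma .$$
This gives the Lipschitz bound on $m_k$. ∎

### B.2. Proof of Proposition 3.2

Put $s'=s\wedge2>1$ and $\nu'=\nu\wedge1$. We use the inequality $|e^{iy}-1-iy|\le2|y|^{s'}$. Lemma 3.1 also applies to $(\rho,V)$, with $\varepsilon$ in place of $\sigma$.

**(a)** We have
$$n\,\mathbb E\,d_H^2(g(\cdot-V),g)\lesssim n\,\mathbb E|V|^{2\nu'}\lesssim n\varepsilon^{2\nu'}\le\sigma^2+n\sigma^{2\nu}\to0 .$$
The density of $((\rho-\theta_1)/\varepsilon,\ \theta_1V/\varepsilon)$ depends only on $\varepsilon/\theta_1$. As this ratio tends to zero, it converges pointwise to the density of $\mathcal N(0,1/2)^{\otimes2}$. By Scheffé's lemma,
$$\mathcal L(\rho,V,\tau^*)\approx\mathcal N(\theta_1,\varepsilon^2/2)\otimes\mathcal L(V^\circ)\otimes g^{\otimes n}. \tag{B.1}$$
In (3.3), replacing $\theta_ke^{ikV}$ by $\theta_k+ik\theta_kV$ costs $\lesssim\mathbb E|V|^{s'}/\varepsilon\lesssim\varepsilon^{s'-1}$ in total variation. Together with (B.1), this proves (a).

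**(b)** Given $(D,U)$, the $\bar Z_k$ are independent with laws $\mathcal N_{\mathbb C}(\theta_k\hat m_k,\varepsilon^2)$, where $\hat m_k=n^{-1}\sum_je^{ikU_j}$. The variable $\hat m_k-m_k-ik\bar U$ is an average of centered i.i.d. terms of variance $\lesssim(|k|\sigma)^{2s'}$. Hence
$$\mathbb E\sum_k|\theta_k|^2|\hat m_k-m_k-ik\bar U|^2\lesssim\sigma^{2s'}/n=o(\varepsilon^2).$$
The variables $U_j+\sigma\,\mathrm{Im}\,\xi_{j,1}/\theta_1$ are centered with variance $\lesssim\sigma^4$, and $V+\varepsilon\,\mathrm{Im}\,\zeta_1/\theta_1$ has second moment $\lesssim\varepsilon^4$. So $\mathbb E(\bar U-V)^2\lesssim\sigma^2\varepsilon^2$. At a vanishing cost, we may thus replace the conditional mean of $\bar Z_k$ by $m_k\theta_k+ik\theta_kV$.

Now $(D,\tau^*)$ is a function of $(\rho,\tau^*)$ and of the residuals in (3.2), which are independent of $(\rho,V,\tau^*)$. By (B.1), $\mathcal L(D,\tau^*,V)\approx\mathcal L(D,\tau^*)\otimes\mathcal L(V^\circ)$. This proves (b).

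**(c)** By (b), it remains to treat $(\bar R,\hat\tau)$. Let $G_j=\mathrm{Re}\,\xi_{j,1}$. The distance between $\mathcal L(\hat\tau_j,G_j)$ and the product of its marginals is at most $\mathbb E\|g(\cdot-U_j)-g\|\lesssim\sigma^{\nu'}$.

A maximal coupling given $\hat\tau_j$, performed independently for each $j$, provides $G_j^*\sim\mathcal N(0,1/2)$ independent of $\hat\tau_j$, with $\mathbb P(G_j^*\ne G_j)\lesssim\sigma^{\nu'}$. By the Cauchy–Schwarz inequality and Lemma 3.1,
$$\mathrm{Var}(R_j-\sigma G_j^*)\lesssim\sigma^{2+\nu'/2}.$$
Therefore $\bar R=\mu+\varepsilon G^*+\varepsilon\varrho$, where $G^*=n^{-1/2}\sum_jG_j^*$ is $\mathcal N(0,1/2)$ and independent of $\hat\tau$, and $\mathbb E|\varrho|\lesssim\sigma^{\nu'/4}$.

Take $\kappa=\sigma^{\nu'/8}$. Once $\kappa\varepsilon G$ has been added, deleting $\varepsilon\varrho$ costs at most $\mathbb E|\varrho|/\kappa\to0$. What remains is independent of $\hat\tau$ and has law $\mathcal N(\mu,\varepsilon^2(1/2+\kappa^2))\approx\mathcal N(\mu,\varepsilon^2/2)$. ∎

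### B.3. Proof of Lemma 3.3

Choose a maximal set of parameters for which the points $Pu_\vartheta$ are $(\omega/L)$-separated. On these points, the map $Pu_\vartheta\mapsto Pw_\vartheta$ is $2L$-Lipschitz. By Kirszbraun's theorem, it extends to a $2L$-Lipschitz map $\Psi$ of the range of $P$ into itself. Comparing any $\vartheta$ with a nearby point of the net gives $\|\Psi(Pu_\vartheta)-w_\vartheta\|\le5\omega$.

Let $Q$ be the transformation $y\mapsto y+\Psi(Py)$. Fix $y_0=P(u_\vartheta+z)$, let $G$ be standard Gaussian in the range of $P$, and set $F(G)=\Psi(y_0+G)-\Psi(y_0)$.

Since $2L\le1/2$, the map $\mathrm{Id}+F$ is a bi-Lipschitz bijection. A change of variables and Gaussian integration by parts, which is the finite-dimensional computation behind Ramer's formula [14], give
$$\mathrm{KL}\big(\mathcal L(G+F(G)),\mathcal L(G)\big)=\mathbb E\Big[\tfrac12\|F\|^2+\mathrm{tr}\,\nabla F-\log\det(\mathrm{Id}+\nabla F)\Big].$$
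Each complex eigenvalue $\lambda$ of $\nabla F$ has $|\lambda|\le2L\le1/2$, so $|\lambda-\log(1+\lambda)|\le4L^2$. Also $\mathbb E\|F\|^2\le4L^2d$. The divergence is thus at most $6L^2d$.

By Pinsker's inequality, $Q\mathcal N_{u_\vartheta+z}$ is within $2L\sqrt d$ of $\mathcal N_{u_\vartheta+z+\Psi(y_0)}$. Finally, $\|\Psi(y_0)-w_\vartheta\|\le5\omega+2L\|z\|$. ∎
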